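\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mc}{\mathcal}
\newcommand{\ox}{\otimes}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent{\it #1: }}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The Arithmetic of Privacy Amplification\\ at Low Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the security exponent of the best hash function for a known i.i.d.\ source, taken in the worst case over key sizes of a given rate. When the side information is independent of the source, we determine this exponent at every positive rate below the entropy, under trace distance, purified distance and relative entropy. It is the minimum of the known R\'enyi upper bound and an explicit height of the source distribution, in the sense of number theory. The height is finite exactly when the probabilities are algebraic. The same formula holds for the usual key size $\lfloor 2^{nR}\rfloor$ at almost every rate $R$. For arbitrary finite-dimensional quantum side information, we prove that the exponent is infinite at some positive rate if and only if no observable of the adversary steers the source to a quasi-distribution with algebraic entries. Consequently, if the alphabet size exceeds the square of the adversary's dimension, almost every state yields keys of positive rate with superexponentially small insecurity, while the exponent is finite on a dense set of states.
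\end{abstract}

\section{Introduction}
Privacy amplification turns a partially secret random variable $X$ into a key that is almost uniform and almost independent of an adversary's system $E$~\cite{BBCM,Renner}. For $n$ copies of a classical-quantum (CQ) state and a key rate $R<H(X|E)$, the insecurity can be made exponentially small in $n$. Under relative entropy, Hayashi~\cite{Hayashi15} bounded the optimal exponent from below, and Li, Yao and Hayashi~\cite{LYH} bounded it from above by
\begin{equation}\label{eq:Eu}
E_u(R):=\sup_{s\geq0}\,s\big(H_{1+s}(X|E)-R\big),
\end{equation}
where $H_{1+s}$ is the sandwiched R\'enyi conditional entropy. The two bounds agree above a critical rate. Without side information, the trace-distance exponent above that rate had been found in~\cite{Hayashi13}.

Recent work reaches lower rates for prescribed random families of hash functions. Regula and Cheng~\cite{RC} obtained the trace-distance exponent of $4^*$-universal families at all rates, and random binning is analysed in~\cite{CGLQ,LQZ}. These results do not determine the exponent of the best function, which can be larger~\cite{Hayashi13,RT,RC}. To our knowledge, that exponent has remained unknown below the critical rate even for a biased coin.

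Our starting point is Example~1 of~\cite{LYH}. For the coin $(\frac13,\frac23)$, exactly one word of length $n$ has a probability with odd numerator. Hence two key values must differ in probability by at least $3^{-n}$, and the exponent is at most $\log9$, although $E_u(R)=\infty$ for small $R$. We ask what general quantity this constant comes from, and whether obstructions of this arithmetic kind are the only ones that keep the exponent finite at low rates.

We answer both questions. We attach a height $A_q(R)$ to each quasi-distribution $q$ with algebraic entries, and derive from it a converse bound against quantum side information (cf.\ Theorem~\ref{thm:converse}). When $E$ is independent of $X$, we show that the exponent under relative entropy is exactly $\min\{E_u(R),2A_p(R)\}$ for $0<R<H(X)$, where $p$ is the distribution of $X$ and $A_p=\infty$ unless $p$ is algebraic (cf.\ Theorem~\ref{thm:exact}). For the coin above and $R<\log\frac32$, this equals $2(\log3-R-h^{-1}(R))$, with $h$ the binary entropy. For a general CQ state, we show that the exponent is infinite at all small rates unless the adversary can steer the source to an algebraic quasi-distribution, in which case it is finite at all positive rates (cf.\ Theorem~\ref{thm:dichotomy}).

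At this precision the arithmetic of the key size matters too: a fair coin gives a perfect key of size $2^m$, but not one of size $3^m$. We therefore define the exponent as the one guaranteed for all key sizes of rate $R$. Our converse also covers the size $\lfloor2^{nR}\rfloor$ for almost every $R$, and binary keys when the probabilities have odd denominator.

Arithmetic effects are known in related tasks. Feldman \emph{et al.}~\cite{Feldman} simulate dice exactly with coins of suitably chosen bias, and He, Pradhan and Winter~\cite{HPW} found that soft covering behaves differently for rational and irrational targets. Linear dependence among conditional distributions governs perfect privacy for randomized mechanisms~\cite{RG}; our functions are deterministic. Several of our tools also have precedents. We use the Roth--Ridout theorem much as Mahler~\cite{Mahler} did for the powers of $3/2$, and finite differences as in the counting of integer points near curves~\cite{HS}. The constructions use a determinantal form of von Neumann's trick~\cite{vN}, extraction by linear codes~\cite{Chor}, and approximation by integer polynomials~\cite{Ferguson,GL}. The induction in the Appendix is similar in spirit to arithmetic ampleness arguments~\cite{Zhang}.

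Section~\ref{sec:pre} fixes notation and collects the number theory. Section~\ref{sec:converse} proves the converse bound. Section~\ref{sec:exact} gives the exact exponent for independent side information, and Section~\ref{sec:quantum} characterizes the CQ states with infinite exponent. Section~\ref{sec:end} lists what remains open.

\section{Notation and preliminaries}\label{sec:pre}
\subsection{Basic notation}
Logarithms are to base $2$, and $|a|^+=\max\{a,0\}$. We fix a CQ state $\rho_{XE}=\sum_{x\in\X}p_x|x\rangle\langle x|\ox\rho^x_E$, with $2\le d:=|\X|<\infty$, all $p_x>0$, and $E$ of finite dimension. For a word $y\in\X^n$, $p(y)$ and $\rho^y$ denote the corresponding products. A function $f:\X^n\to\{1,\dots,M\}$ has \emph{bins} $f^{-1}(z)$ and produces the state
\[
\sum_z|z\rangle\langle z|\ox\sum_{y\in f^{-1}(z)}p(y)\rho^y .
\]
Let $\Delta_{\rm tr}(n,M)$, $\Delta_P(n,M)$ and $\Delta_D(n,M)$ be the minima over $f$ of its trace distance, purified distance and relative entropy to the ideal state $\frac1M\sum_z|z\rangle\langle z|\ox\rho_E^{\ox n}$.

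\begin{definition}
A sequence of key sizes $M_n$ has rate $R$ if $\frac1n\log M_n\to R$. For $*\in\{{\rm tr},P,D\}$ and $R>0$, the security exponent is
\[
E_*(R):=\inf_{(M_n)\text{ of rate }R}\ \liminf_{n\to\infty}\frac{-1}n\log\Delta_*(n,M_n).
\]
\end{definition}

We have $\Delta_{\rm tr}\le\Delta_P\le\sqrt{(\ln2)\Delta_D}$; see~\cite{LYH}. With $\epsilon=\Delta_{\rm tr}$, continuity of the conditional entropy~\cite{Winter} gives $\Delta_D\le2\epsilon\log M+(1+\epsilon)h(\frac\epsilon{1+\epsilon})$. Therefore
\begin{equation}\label{eq:order}
E_{\rm tr}\le E_D\le2E_P\le2E_{\rm tr}.
\end{equation}

A \emph{type} of degree $n$ is a vector $\alpha$ of letter counts with sum $n$, and $N_\alpha=2^{nH(\alpha/n)+o(n)}$ is the number of words of that type. A \emph{form} is a homogeneous polynomial $F=\sum_\alpha F_\alpha t^\alpha$, with norm $\|F\|=\sum_\alpha|F_\alpha|$. We put $\Sigma=\sum_xt_x=t_1+\dots+t_d$ and write
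\[
F\prec\lambda\quad\text{if}\quad|F_\alpha|\le\lambda N_\alpha\text{ for all }\alpha .
\]
The $N_\alpha$ are the coefficients of $\Sigma^n$, so $F\prec\lambda$ and $F'\prec\lambda'$ imply $FF'\prec\lambda\lambda'$. For a homogeneous ideal $I$ of a real polynomial ring, $|F|_I$ is the least norm of a form congruent to $F$ modulo $I$. Both $\|\cdot\|$ and $|\cdot|_I$ are submultiplicative.

\subsection{Heights and Diophantine approximation}
A vector is \emph{algebraic} if all its entries are algebraic numbers. A \emph{quasi-distribution} is a vector $q\in\RR^\X$ with $\sum_xq_x=1$; negative entries are allowed.

Let $q$ be an algebraic quasi-distribution and $\KK\subset\RR$ the field generated by its entries. Each place $v$ of $\KK$ has an absolute value $|\cdot|_v$. At a real or complex embedding it is the modulus raised to the power $\delta_v=1$ or $2$, respectively. At a prime ideal $\mathfrak p$ it is $N(\mathfrak p)^{-\operatorname{ord}_{\mathfrak p}(\cdot)}$, and we set $\delta_v=0$. The product formula says that $\prod_v|\beta|_v=1$ for $\beta\ne0$. The place of the inclusion $\KK\subset\RR$ is called $v_0$.

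\begin{definition}
For $0<R\le\log|\supp q|$, the height of $q$ at rate $R$ is
\begin{align}
A_q(R)&:=-R+\sum_{v\ne v_0}\lambda_v(R),\\
\lambda_v(R)&:=\max_{Q:\,H(Q)\ge R}\Big\{\delta_v\big(H(Q)-R\big)+\sum_xQ(x)\log|q_x|_v\Big\},
\end{align}
where $Q$ runs over the probability distributions on $\supp q$. For larger $R$ we put $A_q(R)=0$.
\end{definition}

Only finitely many $\lambda_v$ are nonzero. Each is concave and nonincreasing, and is left-continuous by compactness. Hence it is continuous on $(0,\log|\supp q|]$. If $q=p$ and $R<H(p)$, then $\lambda_{v_0}(R)=-R$. Taking $Q=p$ at every place and using the product formula, we get
\begin{equation}\label{eq:Alower}
A_p(R)=\sum_v\lambda_v(R)\ge[\KK:\QQ]\,\big(H(p)-R\big)>0 .
\end{equation}

We use two classical results. The first is Minkowski's theorem~\cite[Ch.~V]{Lang}. The second is the Roth--Ridout theorem, obtained by applying the subspace theorem~\cite[Ch.~7]{BG} to the points $(1,\beta)$.

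\begin{proposition}\label{prop:nt}
\begin{enumerate}[(i)]
\item There is a constant $C_\KK$ with the following property. If $\mathfrak a$ is a nonzero fractional ideal and positive numbers $c_v$, indexed by the infinite places, satisfy $\prod_vc_v\ge C_\KK N(\mathfrak a)$, then some nonzero $\gamma\in\mathfrak a$ has $|\gamma|_v\le c_v$ at all these places.
\item Let $S$ be a finite set of places containing the infinite ones, and let $\epsilon>0$. There is $c>0$ such that every $\beta\in\KK\setminus\{0,1\}$ with $|\beta|_v\le1$ for $v\notin S$ satisfies
\[
|\beta-1|\prod_{v\in S\setminus\{v_0\}}|\beta|_v\ge c\prod_{v\in S}\max\{1,|\beta|_v\}^{-\epsilon}.
\]
\end{enumerate}
\end{proposition}

Away from algebraic points, the pigeonhole principle produces very small integer forms.

\begin{lemma}\label{lem:pigeon}
Let $I$ be a homogeneous real ideal that has a nonzero complex zero but no nonzero algebraic zero. For every $K>0$ and all large $k$, there is an integer form $G\notin I$ of degree $k$ with $\|G\|\le2^k$ and $|G|_I\le2^{-Kk}$.
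\end{lemma}
\begin{pf}
Let $J=I\cap\QQ[t]$. The projective zero set of $J$ contains that of $I$. If they had the same dimension, they would share an irreducible component. That component would be defined over $\overline\QQ$ and would contain an algebraic point. So the dimensions differ, and the dimensions $\chi_J,\chi_I$ of the degree-$k$ parts of $\QQ[t]/J$ and $\RR[t]/I$ satisfy $\chi_J/\chi_I\to\infty$.

Take $\chi_J$ monomials that are independent modulo $J$. For large $k$, they have at least $2^{k\chi_J/2}$ combinations with integer coefficients in $[0,2^k/\chi_J]$. Modulo $I$, these lie in a ball of radius $2^k$ in a normed space of dimension $\chi_I$. This ball holds at most $(1+2^{(K+1)k+1})^{\chi_I}$ points with mutual distances above $2^{-Kk}$. Hence two of the combinations are within $2^{-Kk}$. Their difference $G$ is not in $J$, and so not in $I$.
\end{pf}

\section{An arithmetic converse bound}\label{sec:converse}
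We say that a Hermitian operator $O$ on $E$ \emph{steers} the source to the vector $(p_x\tr O\rho_E^x)_x$. These vectors form a subspace $\mc U\subset\RR^\X$, which contains $p$.

The \emph{denominator} of an algebraic vector $q$ is the least positive integer whose product with each $q_x$ is an algebraic integer. Call key sizes $M_n$ \emph{admissible} for $q$ if all their prime factors lie in one finite set and, for large $n$, some prime factor of $M_n$ does not divide the denominator. For instance, $b\,2^{\lfloor nR\rfloor}$ is admissible for every large prime $b$, and $2^{\lfloor nR\rfloor}$ is admissible if the denominator is odd.

\begin{theorem}\label{thm:converse}
Suppose that $O$ steers the source to an algebraic quasi-distribution $q$, and let $R>0$. Then
\begin{equation}\label{eq:converse}
\limsup_{n\to\infty}\frac{-1}n\log\Delta_{\rm tr}(n,M_n)\le\log\|O\|_\infty+|A_q(R)|^+
\end{equation}
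in each of the following cases:
\begin{enumerate}[(a)]
\item $(M_n)$ has rate $R$ and is admissible for $q$;
\item $M_n=\lfloor2^{nR}\rfloor$, and $R$ lies outside a Lebesgue null set that depends on $q$.
\end{enumerate}
In particular, the right-hand side of~\eqref{eq:converse} bounds $E_{\rm tr}(R)$ for every $R>0$.
\end{theorem}

\begin{pf}[Proof of Theorem~\ref{thm:converse}]
Let $f$ have $M=M_n$ bins, and call $\mu_z=\sum_{y\in f^{-1}(z)}q(y)$ the mass of bin $z$. Testing each bin with $O^{\ox n}$ shows that the trace distance of $f$ is at least $\frac12\|O\|_\infty^{-n}\sum_z|\mu_z-1/M|$.

Call a bin \emph{regular} if, for each $\alpha$, it has at most $2(n+1)^dN_\alpha/M$ words of type $\alpha$. By Markov's inequality, at least half of the bins are regular. It thus suffices to prove, uniformly over the masses $\mu$ of regular bins, that
\begin{equation}\label{eq:goal}
|M\mu-1|\ge2^{-n(|A_q(R)|^++o(1))}.
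\end{equation}
A type that occurs in a regular bin has $H(\alpha/n)\ge R-o(1)$. If $R>\log|\supp q|$, this forces $\mu=0$ and we are done. Otherwise, let $S$ be any finite set containing the infinite places and all places where some nonzero $q_x$ has $|q_x|_v\ne1$. The triangle inequality at the infinite places and the ultrametric inequality at the finite ones give
\begin{equation}\label{eq:local}
|\mu|_v\le2^{n(\lambda_v(R)+o(1))}\quad(v\in S),\qquad|\mu|_v\le1\quad(v\notin S).
\end{equation}
Note that~\eqref{eq:local} only requires $M\ge2^{n(R-o(1))}$.

\emph{Case (a).} Include in $S$ the places above the prime factors of the $M_n$, and put $\beta=M\mu$. If $\beta=1$, then $M$ divides the $n$th power of the denominator of $q$, which admissibility excludes. So we may assume $0<|\beta-1|<\frac12$. The product formula for $M$ and Eq.~\eqref{eq:local} yield
\[
\prod_{v\in S\setminus\{v_0\}}|\beta|_v=\frac1M\prod_{v\in S\setminus\{v_0\}}|\mu|_v\le2^{n(A_q(R)+o(1))},\qquad\prod_{v\in S}\max\{1,|\beta|_v\}\le2^{O(n)}.
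\]
Proposition~\ref{prop:nt}(ii), with $\epsilon$ arbitrarily small, proves~\eqref{eq:goal}.

\emph{Case (b).} Fix rationals $0<R_0<\log|\supp q|$ and $\epsilon>0$. Put $a=|A_q(R_0)|^+$ and $g=2^{-n(R_0+a+\epsilon)}$. Let $N\in[2^{nR_0-2},2^{n(R_0+\epsilon)}]$ be a power of two, and let $\Lambda$ be the set of masses of regular bins, over all $M\in[N,2N)$ and all $f$. By~\eqref{eq:local} at rate $R_0$ and the product formula, a signed sum of a fixed number of elements of $\Lambda$ is either zero or of modulus at least $g$, for large $n$.

Call $M$ \emph{bad} if $1/M$ is within $g2^{-3n\epsilon}$ of $\Lambda$. We claim that for some $\kappa>0$ and all large $n$, the bad integers have density below $2^{-\kappa n}$ in $[N,2N)$. Define $b_0$ by $b_0^j=N^{j+1}g2^{-n\epsilon}$, with a fixed integer $j$ so large that $\sqrt N\le b_0\le N$. If $B\subset[N,2N)$ has density $\delta\ge8/b_0$, then $B\cap(B-b)$ has density at least $\delta^2/8$ for some integer $b\in[\delta b_0/16,b_0]$. Indeed, cut $[N,2N)$ into at most $2N/b_0$ intervals of length at most $b_0$. At least $\delta^2Nb_0/2$ ordered pairs from $B$ share an interval, and at most $\delta^2Nb_0/4$ pairs are closer than $\delta b_0/16$.

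If the claim fails for a small $\kappa$, then $j$ applications of this fact give $M$ and $b_1,\dots,b_j\in[2^{-O(\kappa n)}b_0,b_0]$ such that $M+\sum_{i\in J}b_i$ is bad for every $J\subset\{1,\dots,j\}$. The alternating sum of the reciprocals of these integers has modulus $j!\,b_1\cdots b_j/\xi^{j+1}$ for some $\xi\in[N,2N]$. For small $\kappa$, this lies between $g2^{-2n\epsilon}$ and $j!\,g2^{-n\epsilon}$. The corresponding alternating sum of elements of $\Lambda$ is then nonzero and of modulus below $g$, a contradiction.

Hence the rates $R\in[R_0,R_0+\epsilon]$ for which $\lfloor2^{nR}\rfloor$ is bad have measure $O(2^{-\kappa n})$. By the Borel--Cantelli lemma, almost every $R$ in this interval has $|M\mu-1|\ge2^{-n(a+4\epsilon)-1}$ for all large $n$. There are countably many pairs $(R_0,\epsilon)$, so letting $R_0\uparrow R$ and $\epsilon\downarrow0$ proves~\eqref{eq:goal} for almost every $R$.
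\end{pf}

\section{Security exponent for independent side information}\label{sec:exact}
In this section $\rho_{XE}=\rho_X\ox\rho_E$, so $E$ can be dropped and~\eqref{eq:Eu} involves the ordinary R\'enyi entropies of $p$. We write $H_{\min}(p)=-\log\max_xp_x$, and set $A_p(R)=\infty$ if some $p_x$ is transcendental.

\subsection{Main result}
\begin{theorem}\label{thm:exact}
Let $\rho_{XE}=\rho_X\ox\rho_E$ and $0<R<H(p)$. Then
\begin{align}
E_{\rm tr}(R)&=\min\{E_u(R),\,A_p(R)\},\\
E_D(R)=2E_P(R)&=\min\{E_u(R),\,2A_p(R)\}.
\end{align}
Suppose also that $R\ne H_{\min}(p)$. Then $\frac{-1}n\log\Delta_*(n,M_n)\to E_*(R)$ for all key sizes of rate $R$ if $p$ is not algebraic, and in cases (a) and (b) of Theorem~\ref{thm:converse}, with $q=p$, if $p$ is algebraic.
\end{theorem}

An integer form $G$ describes an exchange between two bins: moving $G_\alpha$ words of each type $\alpha$ transfers probability $G(p)$. The next lemma provides a very fine exchange that uses few words.

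\begin{lemma}\label{lem:small}
Let $0<R<H(p)$ and $0<a<A_p(R)$. There are $R'\in(R,H(p))$ and an integer form $G$, of some degree $k\ge1$, such that
\[
G\prec2^{-kR'}\qquad\text{and}\qquad0<|G(p)|\le2^{-k(R'+a)}.
\]
\end{lemma}
\begin{pf}
Suppose first that $p$ is not algebraic. Choose $R<R'<R_1<H(p)$ and an integer $c$ with $cR_1-1\ge(c+1)R'$. No nonzero multiple of $p$ is algebraic. Applying Lemma~\ref{lem:pigeon} to the ideal of the line through $p$, with $K=(c+1)(R'+a)$, we get $G_0\prec2^k$ of large degree $k$ with $0<|G_0(p)|\le2^{-Kk}$. Take a type $\alpha$ of degree $ck$ with $N_\alpha\ge2^{ckR_1}$. Since $t^\alpha\prec1/N_\alpha$, the form $G_0t^\alpha$, of degree $(c+1)k$, has the required properties.

Now let $p$ be algebraic. By continuity, choose $R<R'<R_1<H(p)$ with $A_p(R_1)>a$, and abbreviate $\lambda_v=\lambda_v(R_1)$. Let $S$ be as in~\eqref{eq:local}, and let $Q_v$ attain $\lambda_v$ for $v\in S$. The ring of integers $\mc O$ is a lattice in $\KK_\RR=\KK\ox_\QQ\RR$, the product of the completions at the infinite places, which we equip with the maximum modulus. As $\KK=\QQ[p]$ and $\Sigma(p)=1$, there are positive integers $\ell,N_0$ with two properties. First, $N_0p_x/p_{x'}\in\mc O$ for all $x,x'$. Second, each $\zeta\in\mc O$ satisfies $N_0\zeta=\Omega_\zeta(p)$ for an integer form $\Omega_\zeta$ of degree $\ell$ with $\|\Omega_\zeta\|=O(\|\zeta\|)$. For the latter, it is enough to treat a basis of $\mc O$.

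Let $k$ be large. The convex set $\{Q:H(Q)\ge R_1\}$ contains a polygonal path through all the $Q_v$. Rounding it gives types $\alpha_1,\dots,\alpha_L$ of degree $k$, with $L=O(k)$ and $N_{\alpha_i}\ge2^{kR_1-o(k)}$, such that consecutive types differ by changing one letter. For each $v\in S$, the list includes a type $\alpha(v)=kQ_v+O(1)$. The fractional ideal $\mathfrak a=\sum_ip^{\alpha_i}\mc O$ satisfies
\[
\log N(\mathfrak a)=-\sum_{v\text{ finite}}\log\max_i|p^{\alpha_i}|_v\le-k\sum_{v\text{ finite}}\lambda_v+O(1).
\]
By Proposition~\ref{prop:nt}(i), some nonzero $\gamma\in\mathfrak a$ has
\begin{equation}\label{eq:gamma}
|\gamma|_{v_0}\le2^{-k(R_1+A_p(R_1))+O(1)},\qquad|\gamma|_v\le2^{k\lambda_v}\quad\text{for infinite }v\ne v_0 .
\end{equation}
By~\eqref{eq:Alower}, the second bound holds at $v_0$ too.

We have two expansions of $\gamma$. By the definition of $\mathfrak a$, $\gamma=\sum_ip^{\alpha_i}\zeta_i$ with $\zeta_i\in\mc O$. Assigning the $v$-component of $\gamma$ to the type $\alpha(v)$, for each infinite $v$, gives $\gamma=\sum_ip^{\alpha_i}\xi_i$ with $\xi_i\in\KK_\RR$. By~\eqref{eq:gamma} and the definition of $\lambda_v$,
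\begin{equation}\label{eq:xi}
\|\xi_i\|\le N_{\alpha_i}2^{-kR_1+o(k)}.
\end{equation}
The difference $\xi-\zeta\in\KK_\RR^L$ is a linear relation among the invertible elements $p^{\alpha_i}$. Eliminating its coordinates in order shows that it is a $\KK_\RR$-combination of the relations
\[
N_0\big(e_i-p^{\alpha_i-\alpha_{i+1}}e_{i+1}\big)\in\mc O^L,\qquad1\le i<L,
\]
where $e_i$ are the coordinate vectors. These relations have bounded entries. Round the coefficients of the combination to $\mc O$ and add the result to $\zeta$. We still have $\zeta\in\mc O^L$ and $\gamma=\sum_ip^{\alpha_i}\zeta_i$, and now $\|\zeta_i-\xi_i\|=O(1)$. So the $\zeta_i$ also obey~\eqref{eq:xi}.

The form $G=\sum_i\Omega_{\zeta_i}t^{\alpha_i}$ has degree $k+\ell$ and satisfies $G(p)=N_0\gamma$ and $G\prec2^{-kR_1+o(k)}$. For large $k$ it has the required properties.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:exact}]
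We begin with the upper bounds. Those involving $A_p$ follow from Theorem~\ref{thm:converse}, with $O$ the identity, and from $\Delta_{\rm tr}\le\Delta_P\le\sqrt{(\ln2)\Delta_D}$. For those involving $E_u$, we recall the standard argument~\cite{Hayashi13,LYH}. Let $\pi_n$ be the probability that $p(y)\ge4/M_n$. A bin containing such a word has probability $\mu_z\ge4/M_n$. Thus $\Delta_{\rm tr}\ge\frac34\pi_n$. The squared purified distance is at least $\frac12\sum_z(\sqrt{\mu_z}-M_n^{-1/2})^2$, so $\Delta_P^2\ge\pi_n/8$. For $R>H_{\min}(p)$, Cram\'er's theorem gives $\frac{-1}n\log\pi_n\to E_u(R)$. For $R<H_{\min}(p)$, $E_u(R)=\infty$. For $R=H_{\min}(p)$, the most likely letters have total probability $2^{-E_u(R)}$, so key sizes $M_n\ge4\cdot2^{nR}$ give $\pi_n\ge2^{-nE_u(R)}$.

For the lower bounds, let $M=M_n$ be any key sizes of rate $R$, and let $0<a<A_p(R)$. Take $R'$ and $G$ from Lemma~\ref{lem:small}, fix $R''\in(R',H(p))$, and put $\tau=2^{-nR''}$. Replacing $G$ by a power, we may assume that its degree $k$ is large. The degree-$k$ form $F=\sum_\alpha\lfloor2^{-kR'}N_\alpha\rfloor t^\alpha\prec2^{-kR'}$ then has $F(p)\ge2^{-kR'-2}\ge2^{-kR''}$, by the law of large numbers.

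Let $m=\lfloor n/k\rfloor$. The forms $G^iF^{m-i}\Sigma^{n-km}$, $0\le i\le m$, have degree $n$ and are $\prec2^{-kmR'}$. Their values at $p$ form a geometric progression that starts at or above $\tau$ and has a ratio independent of $n$. Successive division with remainder therefore writes any $r\in[-\tau,\tau]$ as a combination of these values with bounded integer coefficients, up to an error $|G(p)|^m$. Since $R'>R$, for large $n$ we obtain an integer form $\Gamma$ of degree $n$ with
\begin{equation}\label{eq:Gamma}
\Gamma\prec\frac1{4M},\qquad|\Gamma(p)-r|\le|G(p)|^m .
\end{equation}

Call a word \emph{heavy} if $p(y)>1/(4M)$, and \emph{light} otherwise. The heavy words have total probability
\begin{equation}\label{eq:w}
w\le(4M)^s2^{-nsH_{1+s}(p)}\qquad\text{for all }s\ge0,
\end{equation}
so $w\to0$. Give every bin a reserve of $\lfloor N_\alpha/(2M)\rfloor$ words of each light type $\alpha$. Then place the other light words in decreasing order of probability, each in a bin whose current probability is least. The fullest bin ends with probability at least $(1-w)/M$. Its last word has probability at most $\tau$. Otherwise, since the words more likely than $\tau$ have total probability $o(1)$, that bin would end with at most $(\frac12+o(1)+\frac14)/M$. Hence every bin is within $\tau$ of the mean $(1-w)/M$.

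The deviations from the mean sum to zero, so we can number the bins so that every partial sum $r_z$ of the deviations lies in $[-\tau,\tau]$. For each $z<M$, apply~\eqref{eq:Gamma} to $r_z$ and move $\Gamma_\alpha$ words of type $\alpha$ from bin $z$ to bin $z+1$, or backwards if $\Gamma_\alpha<0$. A heavy type has $N_\alpha<4M$ and hence $\Gamma_\alpha=0$. Each bin takes part in at most two exchanges, so its reserve suffices. Afterwards, every bin is within $2|G(p)|^m$ of the mean.

Conditioned on a light word, each key value now has probability within $2^{-na}/M$ of $1/M$, for large $n$. Place the heavy words arbitrarily. By convexity and the $\chi^2$ bound on relative entropy,
\[
\Delta_{\rm tr}\le w+2^{-na},\qquad\Delta_D\le w\log M+2^{-2na}\log e .
\]
Together with~\eqref{eq:w} and $\Delta_P\le\sqrt{(\ln2)\Delta_D}$, this gives the lower bounds as $a\uparrow A_p(R)$.
\end{pf}

\subsection{Discussion and examples}
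The critical rate of~\cite{LYH} is the rate at which the supremum in~\eqref{eq:Eu} is attained at $s=1$. By~\eqref{eq:Alower}, $2A_p\ge E_u$ whenever it is attained at some $s\le2$. Thus, for nonuniform $p$ and independent side information, $E_D=E_u$ on an interval that extends strictly below the critical rate.

\smallskip\noindent\textbf{Example 1}\enspace Let $p=(a/N,b/N)$ with $a,b$ distinct and coprime. The primes dividing $N$ contribute $\log N$ to the height. At a prime dividing $a$ or $b$, the best $Q$ gives the corresponding letter the weight $h^{-1}(R)\in(0,\frac12)$. So
\[
A_p(R)=\log N-R-h^{-1}(R)\log(ab).
\]
The limits in Theorem~\ref{thm:exact} hold here for binary keys $M_n=2^{\lfloor nR\rfloor}$. If $N$ is odd, these sizes are admissible. If $N$ is even, some odd prime divides $ab$, and hence the numerator of the mass of every regular bin. This rules out $M\mu=1$, which is all that case (a) needs.

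For the coin $(\frac13,\frac23)$ of~\cite{LYH}, we have $2A_p\ge\frac23>\log\frac32\ge E_u$ on $[\log\frac32,h(\frac13))$. Therefore
\[
E_D(R)=\begin{cases}2\big(\log3-R-h^{-1}(R)\big),&0<R<\log\frac32,\\ E_u(R),&\log\frac32\le R<h(\frac13).\end{cases}
\]
The parity bound $\log9$ is tight as $R\to0$. At $R=\log\frac32$, the exponent jumps from about $1.72$ to about $0.585$.

\smallskip\noindent\textbf{Example 2}\enspace Let $p=(\varphi^{-1},\varphi^{-2})$, with $\varphi$ the golden ratio. Both entries are units, so the finite places contribute nothing. The other real place sends $p$ to $(-\varphi,\varphi^2)$, and the maximizer there is $Q=(\varphi^{-2},\varphi^{-1})$. Hence $A_p(R)=3\log\varphi-2R$ for $R<H(p)$. The exponent is finite although no prime obstructs.

\section{Infinite security exponent against quantum adversaries}\label{sec:quantum}
We return to arbitrary side information and show that Theorem~\ref{thm:converse} describes the only obstruction to superexponential security at small rates.

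\begin{theorem}\label{thm:dichotomy}
For every CQ state $\rho_{XE}$ as in Section~\ref{sec:pre}, the following are equivalent.
\begin{enumerate}[(i)]
\item $E_D(R)=\infty$ for some $R>0$.
\item There is $R_0>0$ such that $E_{\rm tr}(R)=E_P(R)=E_D(R)=\infty$ for all $0<R<R_0$.
\item The space $\mc U=\{(p_x\tr O\rho_E^x)_x:O=O^*\}$ contains no algebraic quasi-distribution.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $E$ have dimension $r$. If $d>r^2$, then Lebesgue-almost every CQ state satisfies (ii). If $d\le r^2$, then almost every CQ state has finite exponents at all positive rates. In both cases the exponents are finite on the dense set of states with algebraic $p$.
\end{corollary}
\begin{pf}
$\mc U$ is the row space of the $r^2\times d$ matrix whose columns are the real coordinates of the operators $p_x\rho^x_E$. If $d>r^2$, the matrices whose row space contains a given $q\ne0$ lie in a proper algebraic cone, and there are only countably many algebraic $q$. If $d\le r^2$, then $\mc U=\RR^\X$ almost everywhere. Finally, $p\in\mc U$.
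\end{pf}

\noindent\textbf{Example 3}\enspace Let the adversary hold the qubit states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$ with probabilities proportional to $1,\tau,\tau^2,\tau^3$, where $\tau>0$. Then $\mc U$ is the hyperplane $\tau^3u_1+\tau^2u_2=\tau u_3+u_4$. The exponent is infinite at small rates if and only if $\tau$ is transcendental.

\medskip
To prepare the proof, call a subspace $U\subset\RR^\X$ \emph{free} if it contains no algebraic quasi-distribution. Subspaces of free spaces are free. In $\RR^{\X^n}$, let $e_y$ be the coordinate vectors, $\one_B$ the indicator of a set $B$, and $\one$ the all-ones vector. Write $c\equiv c'$ if $c-c'$ is orthogonal to $U^{\ox n}$, and define
\[
\|c\|_p=\sum_yp(y)|c_y|,\qquad|c|_U=\min_{c'\equiv c}\|c'\|_p .
\]
Congruences may be tensored, $|c\ox c'|_U\le|c|_U|c'|_U$, and $|c|_U\le\|c\|_\infty$. For $U=\mc U$, the relation $c\equiv0$ means that $\sum_yc_yp(y)\rho^y=0$. Hence
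\begin{equation}\label{eq:trace}
\Big\|\sum_yc_yp(y)\rho^y\Big\|_1\le|c|_{\mc U}.
\end{equation}

The arithmetic input is the following proposition, proved in the Appendix.

\begin{proposition}\label{prop:approx}
Let $U$ be free and $\eta>0$. For all large $j$ there is $k\le\eta j$ such that, for every $\theta\in[-1,1]$, some $c\in\mathbb Z^{\X^k}$ satisfies $\|c\|_\infty\le2^{\eta j}$ and $|c-\theta\one|_U\le2^{-j}$.
\end{proposition}

A hash function can use each word only once, so we must replace these large integers by zeros and ones. This takes three lemmas.

\begin{lemma}\label{lem:linear}
Let $U$ be free.
\begin{enumerate}[(i)]
\item There are $\sigma\in\{\pm1\}^\X$ and $\sigma'\equiv\sigma$ with $\|\sigma'\|_\infty<1$.
\item There is a constant $C$ such that, for every $L\ge2$ and some $l\le C\log L$, there are a partition $\mc S_1,\dots,\mc S_L$ of $\X^l$ and linear maps $T_i$ on $\RR^{\X^l}$ as follows. For all $c$, the vector $T_ic$ is supported on $\mc S_i$, $T_ic\equiv c$, and $\|T_ic\|_\infty\le L^C\|c\|_\infty$.
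\end{enumerate}
\end{lemma}
\begin{pf}
No $e_x$ lies in $U$, so $U^\perp$ contains a vector $g$ with no zero entry. For (i), take $\sigma=\operatorname{sign}g$ and $\sigma'=\sigma-\epsilon g$ with small $\epsilon>0$.

For (ii), regard letters as vectors in $V=\RR^\X/U^\perp$, and words as vectors in its tensor powers. Because of $g$, any $d-1$ letters span $V$. Omitting a uniformly random letter gives a random basis that contains each letter with probability at most $1-1/d$. For a suitable $l_0$, a product of $l_0$ independent such bases is a basis of $V^{\ox l_0}$ that contains each word with probability at most $\frac12$. Counting its expected number of elements outside a set $B$ of words gives
\[
\dim V^{\ox l_0}-\operatorname{rank}B\le\tfrac12|\X^{l_0}\setminus B|\qquad\text{for all }B\subset\X^{l_0}.
\]
By Edmonds' base packing theorem~\cite{Edmonds}, this condition is equivalent to the existence of two disjoint bases. So $\X^{l_0}$ splits into two spanning sets, which settles $L=2$. For general $L$, tensor $\lceil\log L\rceil$ copies and merge the surplus classes into one of the others.
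\end{pf}

\begin{lemma}\label{lem:fair}
Let $U$ be free. For every $K$ there are $n\ge1$ and $f\in\{\pm1\}^{\X^n}$ with $|f|_U\le2^{-Kn}$.
\end{lemma}
\begin{pf}
We use induction on $\dim U$, the case $U=0$ being trivial. Let $K$ be a large integer. Implied constants below depend only on $U$ and $p$. Let $\mc C$ be the set of letters at which some vector of $U$ is nonzero. Since $U$ contains no $e_x$, we have $|\mc C|>\dim U$.

\emph{Step 1: moving the error onto words that contain all of $\mc C$.} For $x\in\mc C$, let $U_x=\{u\in U:u_x=0\}$. By induction and by taking tensor powers, there are a common length $k$ and $f_x\in\{\pm1\}^{\X^k}$ with $|f_x|_{U_x}\le2^{-Kk}$. Fix $u^x\in U$ with $u^x_x=1$, and put $L_xc=c-\langle c,u^x\rangle e_x$. The adjoint of $L_x$ maps $U$ into $U_x$, so $|L_x^{\ox k}f_x|_U\le2^{O(k)-Kk}$. The vector $a_x=f_x-L_x^{\ox k}f_x$ has entries of size $2^{O(k)}$ and is supported on words containing $x$.

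Let $W$ be the set of words of length $k|\mc C|$ that contain every letter of $\mc C$. With $\phi=\bigotimes_xf_x$ and $a=\bigotimes_xa_x$, telescoping gives
\[
\phi=a+b,\qquad\supp a\subset W,\qquad\|a\|_\infty\le2^{O(k)},\qquad|b|_U\le\beta:=2^{O(k)-Kk}\le1 .
\]

\emph{Step 2: expressing the error through congruent pairs.} For $y\in W$, select one position holding each letter of $\mc C$, and let $\pi$ run over the permutations of these positions. Then $\sum_\pi\operatorname{sgn}(\pi)e_{\pi y}\equiv0$, because its inner product with a product of vectors of $U$ has as a factor a $|\mc C|\times|\mc C|$ determinant with rows from $U$. Thus $e_y\equiv g_y$ for a vector $g_y$ with entries in $\{0,\pm1\}$, supported on $W\setminus\{y\}$.

These pairs may overlap. To separate them, apply Lemma~\ref{lem:linear}(ii) with classes $\mc S_y$ indexed by $W$, so that $l=O(k)$. Obtain $\phi_1$ from $\phi\ox\one$ by setting to zero its entries on the disjoint sets $(\{y\}\cup\supp g_y)\times\mc S_y$, $y\in W$. Then $\phi_1=b\ox\one+\sum_{y\in W}e_y\ox a'_y$ with $\|a'_y\|_\infty\le2^{O(k)}$. Put
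\[
\phi_0=\phi_1\ox\sigma^{\ox l'},\qquad\xi=\frac12\sum_{y\in W}(e_y+g_y)\ox T_ya'_y\ox\sigma'^{\ox l'},\qquad\psi=\phi_0-\xi,
\]
where $l'=O(k)$ is so large that $\|\xi\|_\infty\le\frac14$. These vectors are indexed by words of length $k_1=O(k)$. Since $\psi\equiv b\ox\one\ox\sigma^{\ox l'}$, we have $|\psi|_U\le\beta$.

For $i=(y,s,s')$ with $y\in W$, $s\in\mc S_y$ and $s'\in\X^{l'}$, let $\omega_i=e_y\ox e_s\ox e_{s'}$ and $\omega'_i=g_y\ox e_s\ox e_{s'}$. The vectors $\phi_0,\omega_i,\omega'_i$ have entries in $\{0,\pm1\}$, their supports partition $\X^{k_1}$, and
\[
\omega_i\equiv\omega_i',\qquad\xi=\sum_i\theta_i(\omega_i+\omega'_i),\qquad|\theta_i|\le\tfrac14 .
\]

\emph{Step 3: amplification.} Let $m$ be large. For $J\subset\{1,\dots,m\}$, write $\xi^J\ox\psi^{J^c}$ for the $m$-fold tensor product with $\xi$ at the positions in $J$ and $\psi$ elsewhere. Define
\[
\Psi=\sum_{|J|<m/2}\xi^J\ox\psi^{J^c}=\sum_J\kappa_{|J|}\,\xi^J\ox\phi_0^{J^c},\qquad\kappa_r=\sum_{s<m/2}\binom rs(-1)^{r-s}.
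\]
The first expression gives $|\Psi|_U\le2^m\beta^{m/2}$. In the second, $\kappa_0=1$, $\kappa_r=0$ for $0<r<m/2$, and always $|\kappa_r|\le2^r$.

A choice of $J$, and of an index $i$ for each position in $J$, determines a \emph{cell}: the product of the sets $\supp(\omega_i+\omega_i')$ on $J$ and $\supp\phi_0$ off $J$. The cells partition $\X^{k_1m}$. On a cell with $|J|=r$, the vector $\Psi$ equals $\theta(w_1+\dots+w_{2^r})$, where the $w_\iota$ are mutually congruent $\{0,\pm1\}$-vectors whose supports partition the cell. Here $\theta=1$ if $r=0$, $\theta=0$ if $0<r<m/2$, and always $|\theta|\le2^{-r}$.

\emph{Step 4: rounding.} Apply Proposition~\ref{prop:approx} with $\eta=1/(4Kk)$ and $j=Kkm$, obtaining a length $k_2\le m/4$. We define $f$ on the product of $\X^{k_2}$ with each cell. If $r=0$, let $f=\one\ox\Psi$ there. If $0<r<m/2$, put $c=0$. If $r\ge m/2$, take an integer vector $c$ with $\|c\|_\infty\le2^{m/4}\le2^{r-1}$ and $|c-2^{r-1}\theta\one|_U\le2^{-j}$. In the last two cases, choose signs $\epsilon_{y,\iota}$ with $\sum_\iota\epsilon_{y,\iota}=2c_y$ for each $y\in\X^{k_2}$, and let $f$ equal
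\[
\sum_{y,\iota}\epsilon_{y,\iota}\,e_y\ox w_\iota\equiv2c\ox w_1
\]
there. The corresponding part of $\one\ox\Psi$ is congruent to $2^r\theta\,\one\ox w_1$. So the cell contributes at most $2^{1-j}\|w_1\|_p$ to $|f-\one\ox\Psi|_U$. Summing over the disjoint cells,
\[
|f|_U\le2^m\beta^{m/2}+2^{1-Kkm}\le2^{-(K/2-O(1))km}.
\]
All entries of $f$ are $\pm1$, and the word length is $k_2+k_1m=O(km)$. As $K$ was arbitrary, the induction step is complete.
\end{pf}

We will use one standard construction twice. By the Gilbert--Varshamov bound, for every $s\ge1$ there is a binary linear code of length $8s$, dimension $s$ and distance at least $s$. Given $f\in\{\pm1\}^{\X^k}$, apply $f$ to $8s$ blocks, read the signs as bits, and multiply by the generator matrix. This partitions $\X^{8sk}$ into $N=2^s$ sets $\mc A_i$. Fourier inversion gives
\begin{equation}\label{eq:xor}
\one_{\mc A_i}-\frac1N\one=\frac1N\sum_{\chi\ne0}\pm f^\chi ,
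\end{equation}
where $\chi$ runs over the nonzero codewords, and $f^\chi$ is the tensor product with $f$ on the support of $\chi$ and $\one$ elsewhere.

\begin{lemma}\label{lem:biased}
Let $U$ be free and $\eta>0$. For all large $j$ there is $n\le\eta j$ such that, for every $\theta\in[\frac14,\frac34]$, some set $\mc D_\theta\subset\X^n$ satisfies $|\one_{\mc D_\theta}-\theta\one|_U\le2^{-j}$.
\end{lemma}
\begin{pf}
Fix $K\ge\max\{4,18/\eta\}$ and take $f$ on $\X^k$ from Lemma~\ref{lem:fair}. With $s=\lceil2j/(Kk)\rceil$, Eq.~\eqref{eq:xor} gives $|\one_{\mc A_i}-\one/N|_U\le2^{-2j}$, and $N\le2^{j/2+1}$. By Proposition~\ref{prop:approx}, there is a length $k'\le j/(Kk)$, independent of $\theta$, and an integer vector $c$ on $\X^{k'}$ with
\[
\|c\|_\infty\le\sqrt N,\qquad\big|c-(\theta N-\lfloor\theta N\rfloor)\one\big|_U\le2^{-j}.
\]
Let $\mc D_\theta$ be the union of the sets $\{y\}\times\mc A_i$ over $y\in\X^{k'}$ and $1\le i\le\lfloor\theta N\rfloor+c_y$. This upper limit lies in $[0,N]$ for large $j$. The error is at most $2^{-j}/N+N2^{-2j}\le2^{-j}$, and the length is at most $17j/K+8k\le\eta j$.
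\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:dichotomy}]
Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{thm:converse} and Eq.~\eqref{eq:order}. Assume (iii), so that $U=\mc U$ is free. Let $M\ge2$, and read key values modulo $M$. We first construct a perfect randomized hash in which each word is shared between two bins.

Take $\mc S_i$ and $T_i$ from Lemma~\ref{lem:linear}(ii) with $L=M$. Let $N$ be the least power of two with $N\ge8M^{C+1}$. Use~\eqref{eq:xor} with $f=\sigma^{\ox k_0}$, where $\|\sigma'\|_\infty^{k_0}\le\frac14$. Each $\one_{\mc A_i}-\one/N$ is then congruent to a vector with entries of size at most $N^{-2}$. Merge the $\mc A_i$ into sets $\mc F_1,\dots,\mc F_M$, each made of $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$ of them. The sets
\[
B_z=\bigcup_i\mc S_i\times\mc F_{z-i}
\]
partition $\X^{n_1}$, where $n_1\le C'\log M$ for a constant $C'$. They satisfy $\one_{B_z}\equiv\one/M+\epsilon_z$ with $\|\epsilon_z\|_\infty\le2/N$, and hence $\sum_z\epsilon_z\equiv0$.

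Let $T^z$ act as $T_i$ on each slice $\X^l\times\{y\}$ with $y\in\mc F_{z-i}$. It maps any vector to a congruent one supported on $B_z$, and increases $\|\cdot\|_\infty$ by a factor of at most $M^C$. Put $\nu_0=\nu_M=0$ and
\[
\nu_z=T^z\sum_{i=1}^z\frac{\epsilon_i+\epsilon_{i-1}}2,\qquad1\le z<M .
\]
Then $\|\nu_z\|_\infty\le\frac14$, and for every $z$,
\begin{equation}\label{eq:perfect}
\big(\tfrac12\one_{B_z}-\nu_z\big)+\big(\tfrac12\one_{B_{z-1}}+\nu_{z-1}\big)\equiv\frac1M\one .
\end{equation}

We now remove the randomization with a second block, on which Lemma~\ref{lem:biased} has precision $2^{-j}$. For $y\in B_z$, put $\theta(y)=\frac12-\nu_z(y)$. Map $(y,y')$ to $z$ if $y'\in\mc D_{\theta(y)}$, and to $z+1$ otherwise. Compared with the left-hand side of~\eqref{eq:perfect}, tensored with $\one$, each word $y$ causes an error of at most $p(y)2^{-j}$ in $|\cdot|_U$ in each of two bins. By~\eqref{eq:trace}, this deterministic function has trace distance at most $2^{-j}$.

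Set $R_0=1/C'$, and let $M_n$ have rate $R\in(0,R_0)$. For any integer $K\ge1$, take $j=Kn$ and $\eta=(1-R/R_0)/(2K)$. For large $n$, the two blocks together use at most $n$ letters, and ignoring the others does not change the trace distance. Thus $\Delta_{\rm tr}(n,M_n)\le2^{-Kn}$ for all large $n$. With~\eqref{eq:order}, this proves (ii).
\end{pf}

\section{Conclusion and discussion}\label{sec:end}
The parity obstruction of~\cite{LYH} is the simplest case of a height bound. For independent side information, that bound and the R\'enyi bound together determine the security exponent. For quantum side information, the same obstruction decides whether the exponent is finite at small rates. When $d>(\dim E)^2$, both outcomes occur on dense sets of states, so continuous entropic quantities alone cannot be expected to describe the optimal low-rate behaviour. Our hash functions depend on the exact state, and we claim neither robustness nor efficiency for them.

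Three questions remain open. We have not determined the largest $R_0$ in Theorem~\ref{thm:dichotomy}, except for independent side information, where it is $H_{\min}(p)$. We have not determined the finite values of the exponent when $E$ is correlated with $X$. Finally, key sizes outside cases (a) and (b) can do better than Theorem~\ref{thm:exact} guarantees, as the fair coin shows, and we have not classified them.

\appendix[Proof of Proposition~\ref{prop:approx}]
We first record a bound on division. If forms $G_1,\dots,G_r$ generate an ideal, then each form $F$ of degree $k\ge1$ in that ideal can be written as
\begin{equation}\label{eq:division}
F=\sum_iB_iG_i,\qquad\|B_i\|\le2^{O(k)}\|F\|,
\end{equation}
with a constant that depends only on the $G_i$. It suffices to check this for a homogeneous lexicographic Gr\"obner basis. Rescaling the variables changes norms by factors $2^{O(k)}$, and lets us assume that each $G_i$ is its leading monomial plus terms of total norm at most $\frac12$. A step of the division algorithm subtracts some $at^\alpha G_i$ and lowers the norm of the remainder by at least $|a|/2$. So the quotients have total norm at most $2\|F\|$.

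\begin{lemma}\label{lem:noether}
Let $I$ be a homogeneous real ideal with no nonzero algebraic zero, and let $\eta>0$. For all large $j$ there is $1\le k\le\eta j$ such that, for every real form $F$ of degree $k$, some integer form $\Phi$ of degree $k$ satisfies $\|F-\Phi\|\le2^{\eta j}$ and $|F-\Phi|_I\le2^{-j}$.
\end{lemma}
\begin{pf}
By Noetherian induction, we may assume the statement for all strictly larger homogeneous ideals and all $\eta$. Let $\lfloor F\rfloor$ denote coefficientwise rounding down. If $I$ has no nonzero complex zero, it contains all forms of some fixed degree, and $\Phi=\lfloor F\rfloor$ works.

Otherwise, take $G$ of degree $\ell$ from Lemma~\ref{lem:pigeon} with $K=8/\eta$. Apply the statement to $I+(G)$ with a small $\eta'$ and with $2j$ in place of $j$, obtaining a degree $k'\le2\eta'j$. By~\eqref{eq:division}, every form of degree $k'$ and norm at most $1$ is congruent modulo $I$ to
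\begin{equation}\label{eq:step}
\Phi'+\Xi+GB,\qquad\|\Phi'\|,\|B\|\le2^{O(\eta'j)},\qquad\|\Xi\|\le2^{-2j},
\end{equation}
where $\Phi'$ is an integer form and the implied constant depends only on $I$ and $G$. The same holds, with extra factors $j^{O(1)}$, for any form with coefficients in $[0,1)$ and degree between $k'$ and $O(j)$. To see this, split each of its terms into a term of degree $k'$ times a monomial.

Put $m=\lceil2j/(K\ell)\rceil$ and $k=k'+m\ell$. Given $F$ of degree $k$, let $F_0=F-\lfloor F\rfloor$. For $0\le i<m$, write $F_i$ modulo $I$ as $\Phi_i+\Xi_i+GB_i$ according to~\eqref{eq:step}, and set $F_{i+1}=B_i-\lfloor B_i\rfloor$, of degree $k-(i+1)\ell$. Define
\[
\Phi=\lfloor F\rfloor+\sum_{i<m}G^i\big(\Phi_i+G\lfloor B_i\rfloor\big).
\]
Modulo $I$, $F-\Phi$ equals $\sum_{i<m}G^i\Xi_i+G^mF_m$. Since $|G|_I\le2^{-K\ell}$ and $\|G\|\le2^\ell$,
\[
|F-\Phi|_I\le j^{O(1)}2^{-2j},\qquad\|F-\Phi\|\le j^{O(1)}2^{m\ell+O(\eta'j)}.
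\]
As $m\ell\le\eta j/4+\ell$, a small enough $\eta'$ finishes the proof.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{prop:approx}]
Let $U_{\mathbb C}$ be the complexification of $U$, and $U_0$ the complex span of its algebraic vectors. The real and imaginary parts of such a vector are algebraic vectors of $U$. Since $U$ is free, $\Sigma$ vanishes on $U_0$. Let $\mc N$ be the space of linear forms with algebraic coefficients that vanish on $U_0$. It contains $\Sigma$, and its common kernel is $U_0$.

Let $\mc N_1=\mc N,\mc N_2,\dots,\mc N_r$ be the Galois conjugates of $\mc N$. The $\overline\QQ$-span $\mc P$ of the products $L_1\cdots L_r$, with $L_i\in\mc N_i$, is Galois invariant. It therefore has a basis of integer forms $\Theta_0=\Sigma^r,\Theta_1,\dots,\Theta_N$. Write $\Theta=(\Theta_0,\dots,\Theta_N)$, and let $I\subset\RR[s_0,\dots,s_N]$ be the ideal of the cone $\{\lambda\Theta(u):\lambda\in\mathbb C,\,u\in U_{\mathbb C}\}$. This cone is constructible and invariant under complex conjugation, so the zero set of $I$ is its ordinary closure.

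We claim that $I$ has no nonzero algebraic zero. Such a zero $\lim_n\lambda_n\Theta(u_n)$ would define a nonzero functional $F\mapsto\lim_n\lambda_nF(u_n)$ on $\mc P$ with algebraic values. Fixing suitable $L_2,\dots,L_r$, we get a nonzero functional
\[
L\mapsto\lim_n\lambda_nL(u_n)L_2(u_n)\cdots L_r(u_n)
\]
on $\mc N$ with algebraic values. It is thus the evaluation at an algebraic vector $a$. It is also a limit of evaluations at points of $U_{\mathbb C}$. These form a finite-dimensional linear space, so it is the evaluation at some $u\in U_{\mathbb C}$. Then $a-u\in U_0$, so $a\in U_{\mathbb C}$, and hence $a\in U_0$. The functional is therefore zero, a contradiction.

Apply Lemma~\ref{lem:noether} to $I$ with a small $\eta'$ and with $2j$ in place of $j$, obtaining $k\le2\eta'j$. Let $\Lambda=\operatorname{lcm}(1,\dots,rk)^{d-1}=2^{O(k)}$. Every $N_\alpha$ of degree $rk$ divides $\Lambda$, because it is a product of $d-1$ binomial coefficients, each dividing $\operatorname{lcm}(1,\dots,rk)$. Approximate $(\theta/\Lambda)s_0^k$ by an integer form $\Phi$, and put $G=\Lambda\,\Phi\circ\Theta$. Then $\|G\|\le2^{O(\eta'j)}$, and $G-\theta\Sigma^{rk}$ agrees on $U$ with a form of the same degree and of norm at most $2^{O(\eta'j)-2j}$.

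To a form $F$ of degree $rk$, associate the symmetric tensor $\widetilde F\in\RR^{\X^{rk}}$ with entry $F_\alpha/N_\alpha$ at each word of type $\alpha$. We have $\langle\widetilde F,u^{\ox rk}\rangle=F(u)$, so by polarization $\widetilde F\equiv0$ whenever $F$ vanishes on $U$. Also $\|\widetilde F\|_\infty\le\|F\|$, and $\Sigma^{rk}$ corresponds to $\one$. Thus $c=\widetilde G$ is an integer vector with $\|c\|_\infty\le2^{O(\eta'j)}$ and $|c-\theta\one|_U\le2^{O(\eta'j)-2j}$. The implied constants depend only on $U$, so a small enough $\eta'$ proves the proposition.
\end{pf}

\end{document}
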